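# The Error Exponent of Tree-Structure Expectation Propagation for LDPC Decoding over the BEC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TEP decoder of Olmos, Murillo-Fuentes and Pérez-Cruz extends belief propagation (BP) on the binary erasure channel (BEC) by merging variables that share a check node of degree two. Its gain has been regarded as a finite-length effect. We prove that the gain is exponential in the code length $n$. We consider low-density parity-check (LDPC) ensembles whose degrees are bounded and at least three, and the ensemble-average probability of leaving at least a small fixed fraction of the bits undecoded. For every such ensemble and every erasure probability below the BP threshold, TEP has a strictly larger error exponent than BP. In an interval just below the threshold, this exponent is optimal among all decoders that work with parity equations in $o(n)$ unknowns, including those that guess $o(n)$ bits. For regular ensembles at a small distance $\Delta$ below the threshold, we compute the TEP exponent. It exceeds the BP exponent by $\kappa\Delta^3+O(\Delta^4)$, with an explicit $\kappa>0$, and almost every individual code gains at least this much in its block error exponent.

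## I. Introduction

Low-density parity-check codes [1], [2] can be decoded over the BEC by peeling off check nodes of degree one [3]. This form of BP fails when the erased bits contain a stopping set [4]. Around the BP threshold, the failure probability obeys a scaling law [5], [6]. At a fixed erasure probability below the threshold, large failures are exponentially rare, and the natural figure of merit is the error exponent. Bounds on this exponent under iterative decoding appear in [7], [8]. Maximum-likelihood (ML) exponents were predicted with the cavity method in [9].

Olmos, Murillo-Fuentes and Pérez-Cruz [10] applied tree-structure expectation propagation to LDPC codes. Over the BEC, it becomes the TEP decoder, which also removes check nodes of degree two by identifying their two variables. They measured clear gains at finite lengths, but found no ensemble with a better threshold. Their scaling law shifts the BP curve by $O(1/n)$, which at a fixed erasure probability would change the error rate by a bounded factor. Two questions remain. Do pairwise relations give any asymptotic gain? Would relations among more variables give a larger one?

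In this paper we answer both questions in terms of error exponents, for ensembles with bounded degrees of at least three. TEP improves the ensemble-average exponent at every erasure probability below the threshold. Close to the threshold, relations among any sublinear number of variables improve it no further. For regular ensembles close to the threshold, we also compute the gain and show that it is not caused by atypical codes.

The reason is the following. Below the threshold, BP most likely runs out of degree-one checks at a moment when the degree-two checks already link a linear number of variables. TEP decodes this giant cluster and continues. To stop TEP, a second rare event is needed. Near the threshold, the cheapest one is that the cluster falls apart into small trees, and this stops every decoder of sublinear width as well.

Section II states the results. Section III describes the residual graph at a TEP failure. Sections IV and V prove the gain and its optimality, and Section VI treats regular ensembles. Section VII concludes, and the longer proofs are in the appendices.

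## II. Decoders and Error Exponents

### A. Ensembles and decoders

We use the standard ensemble LDPC$(n,\lambda,\rho)$ [2]. Its graph has $n$ variables, $m$ checks and $M$ edges. It is a uniform matching of the *sockets* of the variables with the *slots* of the checks, and degrees are counted with multiplicity.

Throughout, $\lambda$ and $\rho$ are fixed polynomials with rational coefficients, and **all variable and check degrees are at least three**. The length $n$ runs over values for which the node counts are integers. We write $l_{\min}$ for the smallest variable degree, $r_{\max}$ for the largest check degree, $\mathcal E$ for the erased set and $\epsilon^*$ for the BP threshold. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one.

- *BP* leaves undecoded the largest stopping set in $\mathcal E$, which we call the *core*.
- *TEP* groups the undecoded variables into classes whose members are equal up to known constants. It stops when, for every check, the number of classes that receive an odd number of its edges is zero or at least three.
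- The *decoder of width $w\ge r_{\max}$* starts from the parity equations in the erased bits. It adds pairs of known equations, with no limit on time or memory, and keeps every sum with at most $w$ unknowns. It recovers a bit when it derives an equation in that bit alone.

The last decoder can simulate TEP. For $w\ge g+r_{\max}$, it can also simulate any decoder that treats $g$ bits as symbolic guesses, peels, and solves for the guesses by Gaussian elimination, however these bits are chosen.

Fix $\gamma\in(0,\gamma_0)$, where $\gamma_0>0$ is a small constant that depends only on $(\lambda,\rho)$. As in [5], we count large failures. Let $P_D$ be the probability, over the graph and the channel, that decoder $D$ leaves at least $\gamma n$ bits undecoded. Define
$$E_D(\epsilon)=\liminf_{n\to\infty}-\tfrac1n\ln P_D .$$
W.h.p. the graph has no nonempty stopping set smaller than $\gamma_0n$; see (3) below. For such a code, every block error is a large failure.

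### B. Main results

**Theorem 1.** *For every $\epsilon\in(0,\epsilon^*)$, we have $E_{\rm TEP}(\epsilon)>E_{\rm BP}(\epsilon)$.*

**Theorem 2.** *There is $\epsilon_0=\epsilon_0(\lambda,\rho,\gamma)<\epsilon^*$ such that, for every $\epsilon\in(\epsilon_0,\epsilon^*)$ and every width $r_{\max}\le w=o(n)$,*
$$P_w\le P_{\rm TEP}\le e^{o(n)}P_w .$$
*In particular, $E_w(\epsilon)=E_{\rm TEP}(\epsilon)$.*

For the $(l,r)$-regular ensemble, let $(x^*,y^*)$ be the positive solution of $x=\epsilon^*y^{l-1}$, $y=1-(1-x)^{r-1}$. Put $\nu^*=x^*y^*$ and
$$\chi=\frac{l-2}{(l-1)\epsilon^*(y^*-x^*)},\qquad \psi=\frac1l\Big(\frac1{1-y^*}-\frac{l-1}{1-x^*}\Big),$$
$$\kappa=\frac{(l-1)\nu^*\chi^3}{2(l-2)}\,\min_{\xi\ge0}\Big[\frac{(\xi-\frac12)^2}{\psi}+\frac{l\,\xi^3}{3(l-2)}\Big]>0. \tag{1}$$

**Theorem 3.** *Let $3\le l<r$, and let $\Delta=\epsilon^*-\epsilon>0$ be small enough.*

*(a) The TEP exponent is given by (9), and $E_{\rm TEP}-E_{\rm BP}=\kappa\Delta^3+O(\Delta^4)$.*

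*(b) Let $P_D(G)$ be the block error probability of decoder $D$ on the graph $G$. For every $\delta>0$, w.h.p. over $G$,*
$$P_{\rm TEP}(G)\le e^{-n(E_{\rm TEP}-E_{\rm BP}-\delta)}P_{\rm BP}(G).$$

Part (b) also holds for graphs conditioned to have no double edges, since that event has probability bounded away from zero. For the $(3,6)$ ensemble, $E_{\rm BP}\approx1.59\Delta^2$ and $\kappa\approx0.18$. The gain is therefore modest, and by Theorem 2 it is all that sublinear width can offer on average.

### C. Connection to previous works

The practical benefit of a few guesses was observed in [11], and [12] combined guessing with the contraction of degree-two checks. The Maxwell decoder [13] and the generalized TEP decoder [14] reach ML performance when their width is unrestricted. Zhu [15] proved that adding all redundant checks up to a certain logarithmic weight leaves the threshold of regular codes unchanged. We know of no earlier work that separates the TEP and BP exponents or proves that TEP is optimal in a class of decoders.

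Several of our tools are borrowed:

- Comparing two system sizes follows Aizenman, Sims and Starr [16].
- The width argument is that of Ben-Sasson and Wigderson [17].
- Forests with a giant tree were studied in [18], [19], and connected graphs were counted by breadth-first search in [20].
- Cores were described by message labelings in [21].
- Strengthening a second-moment bound by concentration goes back to Frieze [22].

## III. The Residual Graph at a TEP Failure

### A. Clusters and profiles

Let $S$ be a stopping set. The degree of a check now means its number of edges into $S$, and checks of degree zero are *live*. The checks of degree two, read as edges, form the *pair graph* on $S$. Its components are *clusters*. Every stopping set inside $S$ is a union of clusters. A socket of $S$ is *free* if the pair graph does not use it. We call $S$ *firm* if no check of degree three has all its edges in one cluster.

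The *profile* $\tau$ of $S$ lists the numbers $N_i$ of its variables of degree $i$ and $m_j$ of checks of degree $j$. Put $N=\sum N_i$, $L=\sum iN_i$ and $F=L-2m_2$. Let $P(\tau)$ be the probability that the core has profile $\tau$, and $Q(\tau)$ the conditional probability that it is then firm.

The core equals $S$ if and only if $S$ is an erased stopping set and peeling with the live checks recovers all erased variables outside $S$. This does not depend on how the sockets of $S$ are arranged in the slots they occupy. Hence, given its profile, the graph of the core is a uniform matching. The pair graph is uniform among the
$$\Omega=\frac{L!}{F!\,m_2!\,2^{m_2}}$$
sets of $m_2$ disjoint pairs of sockets. Locally, it is a branching process with mean offspring
$$\beta=\frac{2m_2}{L^2}\sum_i i(i-1)N_i .$$
Since $\sum i(i-1)N_i\ge 2L^2/(3N)$, we have $m_2\le\frac34\beta N$.

We need two elementary bounds. First, fix the pair graph and $b$ of its clusters, with $f_1,\dots,f_b$ free sockets. Then
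$$\Pr(\text{firm}\mid\text{pair graph})\le (F+1)^b\exp\Big(-m_3\sum_{a=1}^b(f_a/F)^3\Big). \tag{2}$$
To see this, send each of the $F$ remaining slots independently to cluster $a$ with probability $f_a/F$, and to the rest otherwise. The exponential bounds the probability that no degree-three check lies in one of these clusters. The true law is obtained by conditioning on the exact counts, which have probability at least $(F+1)^{-b}$.

Second, the expected number of stopping sets with $N$ variables, $L$ edges and $T$ neighboring checks is at most
$$\binom nN\binom mT\Big(\frac{r_{\max}T}M\Big)^L\le e^{CN}(N/n)^{L-N-T}. \tag{3}$$
Here $L-N-T\ge N/2$, because $T\le L/2$ and $L\ge3N$.

**Lemma 1.** *We have $P_{\rm TEP}\le e^{o(n)}\sum_{\tau:N\ge\gamma n}P(\tau)Q(\tau)+e^{-\omega(n)}$.*

*Proof:* Let $R$ be the set that TEP leaves undecoded. By its stopping rule, $R$ is a stopping set, each cluster of $R$ lies in one class, and $R$ is firm.

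While the core is not firm, reveal one bit of an offending cluster and recompute the core. An offending cluster cannot lie inside the firm set $R$, so it is disjoint from $R$. The procedure therefore ends at a firm core containing $R$.

Each offending cluster, together with its degree-two checks and the offending check, contains a cycle of the Tanner graph. These cycles are disjoint. For fixed $\ell$ and $k=\lfloor n/(2\ell)\rfloor$, the expected number of families of $k$ disjoint cycles with at most $\ell$ variables each is at most $C_\ell^k/k!=e^{-\omega(n)}$. If there is no such family, at most $2n/\ell$ bits are revealed. Summing over these bits costs a factor $e^{o_\ell(1)n}$, where $o_\ell(1)\to0$ as $\ell\to\infty$. Letting $\ell$ grow slowly gives the claim. ∎

### B. Known results and critical profiles

We use three standard facts.

**(S1)** Suppose a function of the matching and the erasures changes by a bounded amount when two edges are switched or one erasure is changed. Then it is within $\eta n$ of its mean, except with probability $2e^{-c\eta^2n}$. This is Azuma's inequality [2]. Applied to finitely many BP rounds, it gives $E_{\rm BP}>0$ for $\epsilon<\epsilon^*$.

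**(S2)** While at least $\gamma n$ variables remain, the degree counts of the peeling decoder stay within $\eta n$ of the following curve, with $x=\epsilon\lambda(y)$ and $y$ decreasing from one [3]:
$$iN_i=M\epsilon\lambda_iy^i,\qquad m_1=Mx\big(y-1+\rho(1-x)\big),\qquad m_j=M\frac{x^j\rho^{(j-1)}(1-x)}{j!}\quad(j\ge2).$$
The exceptional probability is at most $e^{-cn}$, uniformly for $\epsilon$ near $\epsilon^*$, by the differential equation method in the form given in [23].

**(S3)** Consider a configuration model with bounded degrees whose limiting degree law gives positive mass to degrees of at least three. The fraction of vertices in its largest component is within $\eta$ of the survival probability of the associated branching process, except with exponentially small probability [24, Theorem 2].

A *critical profile* is a normalized point of the curve in (S2) with $\epsilon=\epsilon^*$, $y>0$ and $m_1=0$. These form a finite nonempty set, and we take $\gamma_0$ smaller than each of their sizes $N/n$. By (S2), for each neighborhood $\mathcal U$ of this set there is $c_0>0$ such that, for all $\epsilon$ near $\epsilon^*$,
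$$\sum_{N\ge\gamma n,\ \tau/n\notin\mathcal U}P(\tau)\le e^{-c_0n}. \tag{4}$$

At a critical profile, the map $f(x)=\epsilon^*\lambda(1-\rho(1-x))$ touches the diagonal from below, so $f'=1$ and $f''\le0$. Substituting (S2) gives $\beta=f'=1$. The offspring variance is $\sigma^2=\epsilon^*x\lambda''(y)\rho'(1-x)^2$, so $f''\le0$ reads
$$0<\sigma^2\le \frac{x\rho''(1-x)}{\rho'(1-x)}=\frac{3m_3}{m_2}. \tag{5}$$

## IV. TEP Decoder Gain in the Error Exponent

We now prove Theorem 1. Write $E=E_{\rm BP}\in(0,\infty)$, and suppose that $E_{\rm TEP}\le E$. There are polynomially many profiles. By Lemma 1, along a subsequence there are profiles with $N\ge\gamma n$ and
$$P(\tau)=e^{-nE+o(n)},\qquad Q(\tau)=e^{-o(n)}. \tag{6}$$
We may assume that $\tau/n$ converges. Below, $\beta$ denotes its limiting value.

### A. The pair graph is not supercritical

Suppose that $\beta>1$, so that $m_2=\Theta(n)$. We claim that $m_3=\Theta(n)$ too.

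Suppose instead that $m_3=o(n)$. Refine the profile by the original check degrees, which costs a polynomial factor. Choose an original degree shared by $\Theta(n)$ checks of degree two, and let $k=\lfloor\delta n\rfloor$. Replace $3k$ of these checks by $2k$ checks of degree three and $k$ live checks. The multinomial count of the slots occupied by the core is multiplied by at least $(c/\delta^2)^k$. The probability of peeling the variables outside the core does not decrease, since some useless slots now form live checks. For small $\delta$, the new profile has probability at least $e^{-nE+c'n}$, which contradicts the definition of $E$.

Thus $m_3$ and $F$ are both of order $n$. For large $K$, by (S1) and (S3), the largest cluster contains all but $\eta n$ of the variables in clusters larger than $K$. At least $cn$ of those variables have a free socket, with $c$ independent of $K$. Both statements fail with exponentially small probability. Now (2) gives $Q(\tau)\le e^{-cn}$, contrary to (6). Hence $\beta\le1$.

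### B. The core is larger than the cutoff

Suppose that $N/n\to\gamma$. Since $m_2\le N$, the core has at most $m_2+(L-2m_2)/3\le(L+N)/3$ neighboring checks. By (3),
$$P(\tau)\le\epsilon^Ne^{CN}(N/n)^{2(l_{\min}-2)N/3}.$$

Let $N'$ be the least even integer with $N'\ge\gamma n$, and put $L'=l_{\min}N'$. Consider sets of $N'$ variables of degree $l_{\min}$ all of whose neighboring checks have degree two. Their expected number is at least
$$\binom{cn}{N'}\binom m{L'/2}\frac{L'!}{M^{L'}}\ge e^{-CN'}(N'/n)^{(l_{\min}-2)N'/2}.$$

On an auxiliary channel with a small fixed erasure probability $\epsilon_1$, a given such set is the core with conditional probability at least $e^{-CN'}$. Indeed, require that it be erased and that the other neighbors of its checks be received. By the count in (3), the remaining erasures contain a stopping set with probability at most $\sum_{k\le n}(\epsilon_1e^C)^k(k/n)^{k/2}=o(1)$.

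Only one set can be the core. So the lower bound on the expected number, with a larger $C$, also bounds the probability that such a set exists. Therefore
$$P_{\rm BP}\ge\epsilon^{N'}e^{-CN'}(N'/n)^{(l_{\min}-2)N'/2}.$$
The constants do not depend on $\gamma$ or $\epsilon$. Since $2/3>1/2$, for small $\gamma_0$ we get $P(\tau)\le e^{-cn}P_{\rm BP}$, contrary to (6). Hence $\lim N/n>\gamma$.

### C. Enlarging the code

Call a cluster *good* if it has at most $K$ variables and receives at most one edge from each check of degree three or more. Fix $\eta>0$. Since $\beta\le1$, the branching process dies out. So for some $K$, w.h.p. given $\tau$, all but $\eta n$ core variables lie in good clusters.

Take a length $n'\sim(1+\delta)n$, whose graph has $k=O(\delta n)$ additional edges. In a uniform graph of length $n'$, keep the edges between old sockets and old slots, and complete the old matching uniformly. This gives a uniform graph of length $n$. By symmetry, its edges missing from the larger graph are contained in an independent, uniformly chosen set of $k$ of its edges. Use the same erasures on the old variables.

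Draw these $k$ edges one at a time. Require each to avoid the clusters that are not good, and those sharing a check with a cluster already hit. This has probability at least $(1-C\eta-C_K\delta)^k$.

On this event, delete the clusters that were hit. A check of degree two loses both edges or neither, and any other check loses at most one. What remains is an erased stopping set of the larger graph. For small $\delta$, its size is at least $N-Kk\ge\gamma n'$. Consequently,
$$(1+\delta)E\le E+C\delta(\eta+C_K\delta).$$
Dividing by $\delta$ and letting $\delta\to0$, then $\eta\to0$, gives $E=0$. This contradiction proves Theorem 1. ∎

## V. Optimality of the TEP Decoder near the Threshold

Let $\Phi_K(\tau)$ be the probability that every cluster is a tree with at most $K$ variables. Let $\mathcal U$ be a sufficiently small compact neighborhood of the critical profiles. The next lemma says that small trees are the cheapest way to obtain a firm core.

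**Lemma 2.** *For every $\eta>0$ there is $K$ such that the following hold for large $n$.*

*(a) If $\tau/n\in\mathcal U$, then $Q(\tau)\le e^{\eta n}\Phi_K(\tau)$.*

*(b) On some smaller neighborhood of the critical profiles, $\Phi_K(\tau)\ge e^{-\eta n}$.*

*(c) If $\tau/n\in\mathcal U$ and all variables have degree $l$, then $|\ln\Phi_K(\tau)+NJ(m_2/N)|\le\eta n$. Here $J(\mu)=0$ for $\mu\le\mu_c=l/(2l-2)$, and otherwise*
$$J(\mu)=(1-\mu)\ln\frac{1-\mu}{1-\mu_c}-\mu\ln\frac\mu{\mu_c}-(l-2\mu)\ln\frac{l-2\mu}{l-2\mu_c}.$$

*Proof:* See Appendix A.

**Lemma 3.** *Fix $K$, and let $w=o(n)$. Condition on a profile with $\tau/n\in\mathcal U$ and on a pair graph whose clusters are trees with at most $K$ variables. Then w.h.p. the decoder of width $w$ recovers only $o(n)$ core variables.*

*Proof:* Map each equation to the vector that records the parity of its number of unknowns in each cluster. This map is linear, does not increase weight, and sends checks of degree zero or two to zero.

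Take $t$ checks of degree at least three and expose their edges one at a time. Call an edge a repeat if it enters a cluster already seen. The probability that some $t$ checks have at least $5t/4$ repeats is at most
$$\binom mt2^{r_{\max}t}(C_Kt/n)^{5t/4}\le\big(C_K'(t/n)^{1/4}\big)^t .$$
For small $\alpha>0$, the sum over $1\le t\le\alpha n$ is $o(1)$. So w.h.p. the image of any sum of $t\in[1,\alpha n]$ such checks has weight greater than $3t-5t/2=t/2$.

By induction, the image of every derived equation is a sum of fewer than $2w$ of these checks. Indeed, adding two such sums involves $t<4w\le\alpha n$ checks, and the result is kept only if $t/2<w$.

A recovered core bit has an image of weight one, which forces $t=1$. This check must have two edges in one cluster. The expected number of such checks is $O(1)$, and each accounts for at most $K$ recovered bits. ∎

*Proof of Theorem 2:* Lemma 3 gives
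$$P_w\ge\tfrac12\sum_{\tau/n\in\mathcal U}P(\tau)\Phi_K(\tau). \tag{7}$$
Together with Lemma 1, Lemma 2(a) and (4), this yields $P_{\rm TEP}\le e^{o(n)}(P_w+e^{-c_0n})$.

It remains to show that $P_w\ge e^{-c_0n}$. Apply Lemma 2(b) with $\eta=c_0/3$. For $\epsilon'$ slightly above $\epsilon^*$, the curve in (S2) reaches negative values of $m_1$. So w.h.p. the decoder stops at a profile in the smaller neighborhood. Passing from $\epsilon'$ to $\epsilon$ multiplies any probability by at least $(\epsilon/\epsilon')^n$, which exceeds $e^{-c_0n/3}$ when both are near $\epsilon^*$. Now (7) gives the bound. ∎

## VI. TEP Decoding of Regular Ensembles

### A. Probability of a profile

For the $(l,r)$ ensemble, a profile is a distribution $p=(p_0,p_2,\dots,p_r)$ with $p_j=m_j/m$. It determines $\nu=N/n=\sum jp_j/r$ and $\mu=m_2/N=\mu_c\beta$. For $y\in(0,1)$, put
$$x=\epsilon y^{l-1},\quad v=\frac x{1-x},\quad \pi(y)=\frac{1-y}{(1-x)^{r-1}},\quad \tilde\beta=(l-1)(r-1)\frac{v(1-y)}y .$$
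Below the threshold, $\pi(y)<1$. Let $\hat p(x)$ be the Binomial$(r,x)$ law with its mass at $1$ moved to $0$. Define also
$$B(u)=\frac{(l-1)(r-1)u}{(1+u)^{r-1}-1},$$
which has a negative derivative.

Along the curve of density evolution fixed points, $\nu=xy$, $\beta=B(v)$ and $d\ln\epsilon/d\ln x=1-\beta$. So there is a single critical profile, $p^*=\hat p(x^*)$. At this point the curve has $d\beta/d\nu=-\psi/\nu^*$, which shows that $\psi>0$.

With $D$ denoting the Kullback–Leibler divergence, define for $p$ near $p^*$
$$\mathcal I(p)=\max_{y\text{ near }y^*}\Big\{\frac lrD\big(p\,\|\,\hat p(x)\big)-(l-1)D(\nu\,\|\,xy)\Big\}.$$
The derivative in $y$ is a positive multiple of $(1-\nu)\zeta(y)-p_0$, where
$$\zeta(y)=\frac{(1-y)(1+(r-1)x)}{1-xy}.$$
At the critical point, $(\ln\zeta)'=lx/(1-\nu)-rx/p_0<0$, since $p_0\le1-\nu$. Hence the maximizer is the unique nearby solution of
$$p_0=(1-\nu)\zeta(y), \tag{8}$$
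and it is analytic in $(p,\epsilon)$. We evaluate $\tilde\beta$ at this $y$.

**Lemma 4.** *Let $p$ be near $p^*$ and let $\Delta>0$ be small. Then $P(\tau)\le e^{-n\mathcal I(p)+o(n)}$. If $\tilde\beta\le1$, some sequence of profiles converging to $p$ attains this bound.*

*Proof:* See Appendix B.

By (4), (7) and Lemmas 1, 2 and 4,
$$E_{\rm BP}=\min_{p\in\mathcal U}\mathcal I(p),\qquad E_{\rm TEP}=\min_{p\in\mathcal U}\{\mathcal I(p)+\nu J(\mu)\}, \tag{9}$$
provided that the minimizers have $\tilde\beta\le1$. We verify this next.

### B. Computation of the gain

For fixed $\nu$, the function $\mathcal I$ is uniformly strongly convex in $p$. Let $I(\nu)$ be its minimum. The minimizer has $p_j\propto\hat p_j(x)(u/v)^j$ for some $u$. It follows that $\beta=B(u)$, and (8) becomes
$$(1+u)^{r-1}-(r-1)(u-v)=\frac1{1-y}. \tag{10}$$
Since $\pi(y)<1$, we have $u>v$. Rearranging (10) and the formula for $\nu$ gives
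$$\frac uv=\frac{\beta(l-1-\tilde\beta)}{\tilde\beta(l-1-\beta)},\qquad \frac{\nu(1-xy)}{(1-\nu)xy}=\frac{u^2\tilde\beta}{v^2\beta}. \tag{11}$$
In particular, $\beta>\tilde\beta$. By the envelope theorem,
$$I'(\nu)=l\ln\frac uv-(l-1)\ln\frac{\nu(1-xy)}{(1-\nu)xy}=g(\beta)-g(\tilde\beta), \tag{12}$$
where $g(t)=\ln t+(l-2)\ln(l-1-t)$. This function is concave, peaks at $1$, and has $g''(1)=-(l-1)/(l-2)$.

We have $1-\pi(y)=(r-1)v^*\Delta/\epsilon^*+O(\Delta^2+(y-y^*)^2)$. By (10),
$$\frac uv=1+\frac{\Delta}{\epsilon^*(y^*-x^*)}+O\big(\Delta^2+(y-y^*)^2\big).$$
At $\Delta=0$, the curve of minimizers is therefore tangent to the fixed-point curve. We may parametrize it by $\theta=\beta-1$, and
$$\frac{d\nu}{d\theta}=-\frac{\nu^*}\psi+O(\Delta+|\theta|),\qquad \beta-\tilde\beta=\chi\Delta+O(\Delta^2+\theta^2).$$

By (12), $I$ decreases in $\theta$ for $\theta\le0$ and increases for $\theta\ge2\chi\Delta$. For $\theta=O(\Delta)$, integrating (12) gives
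$$I=\min\mathcal I+\frac{(l-1)\nu^*\chi\Delta}{2(l-2)\psi}\Big(\theta-\frac{\chi\Delta}2\Big)^2+O(\Delta^4).$$
Taylor expansion also gives
$$J\big(\mu_c(1+\theta)\big)=\frac{l(l-1)}{6(l-2)^2}\theta_+^3+O(\theta_+^4).$$

Near $\mu_c$, the function $J$ is convex with slope $O(\theta_+^2)$. For fixed $\nu$, adding $\nu J$ therefore moves the minimizer by $O(\theta_+^2)$, and this move changes the value by $O(\theta_+^4)$.

So the first minimum in (9) occurs at $\theta\sim\chi\Delta/2$. The second occurs at $\theta\sim\xi\chi\Delta$, where $\xi\in(0,\frac12)$ is the minimizer in (1). Both have $\tilde\beta<1$, and the minima differ by $\kappa\Delta^3+O(\Delta^4)$. This proves Theorem 3(a). ∎

As a check, $\epsilon\,\partial_\epsilon\mathcal I=(xy-\nu)/(1-xy)$. With (11), this gives $E_{\rm BP}\sim\Delta^2/(2\alpha^2)$, where $\alpha^2=(\epsilon^*)^2\frac{l-1}l\big(\frac1{x^*}-\frac1{y^*}\big)$. For the $(3,6)$ ensemble, $\alpha\approx0.560$, which is the BP scaling parameter used in [10].

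### C. Individual codes

**Lemma 5.** *For small $\Delta>0$ and every $\delta>0$, w.h.p. $P_{\rm BP}(G)\ge e^{-n(E_{\rm BP}+\delta)}$.*

*Proof:* See Appendix C.

W.h.p. all failures on $G$ are large, so Markov's inequality gives $P_{\rm TEP}(G)\le nP_{\rm TEP}$ w.h.p. Together with Lemma 5, this proves Theorem 3(b). ∎

## VII. Conclusions

For LDPC ensembles with bounded degrees of at least three, processing degree-two checks strictly improves the average error exponent everywhere below the BP threshold. Near the threshold, it already achieves the best exponent available to any decoder of sublinear width. The constant $\epsilon_0$ is not explicit, and we have not proved optimality far from the threshold or for individual codes. Ensembles with degree-two variables and channels other than the BEC also remain open.

## Appendix A. Firm Cores and Forests. Proof of Lemma 2

By compactness, we may assume that $\tau/n$ converges. Let $\Phi_\infty$ be the probability that the pair graph is a forest.

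*1) Cutting into small trees.* Let $\mathcal G$ be the set of pair graphs with at most $N/K$ independent cycles. Since degrees are bounded, we can delete $k=\lceil CN/K\rceil$ edges from any of them and leave trees with at most $K/2$ variables. There are at least $N-m_2\ge N/5$ trees, and each has a free socket.

Add $k$ edges joining disjoint pairs of trees. This can be done in at least $(cN^2)^k/k!$ ways. Each resulting forest arises in at most $\binom{m_2}k(CN^2)^k/k!$ ways. Hence
$$\Phi_K\ge e^{-o_K(1)n}\Pr(\mathcal G)\ge e^{-o_K(1)n}\Phi_\infty. \tag{13}$$

If $\beta\le1$, or if the profile is close enough to a critical one, almost all variables lie in tree clusters and $\Pr(\mathcal G)\to1$. This proves (b), and also (a) and (c) when $\beta\le1$. From now on, $\beta>1$. By (13), for (a) it suffices to prove $Q\le e^{o(n)}\Phi_\infty$.

*2) Counting forests.* For $h\ge0$, put
$$N_i'=\frac{N_i}{1+hi},\quad N'=\sum N_i',\quad L'=\sum iN_i',\quad q=\frac{L'}{\sum i(i-1)N_i'}.$$
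At $h=0$, the function $qL'/2+N-N'$ equals $m_2/\beta$. Its derivative there is $\frac{q^2}2\sum i(i-1)(i-2)N_i\ge cn$. So we can choose a small $h>0$ for which it equals $m_2$. Set $k_0=N-m_2=N'-qL'/2$.

Grow a random tree $\mathcal T$ as follows. The root has degree $i$ with probability $N_i'/N'$. Each unused socket stays free with probability $1-q$. Otherwise it is joined to a uniform socket of a new variable, which has degree $i$ with probability $iN_i'/L'$. This branching process is critical.

Let $\mathbf s=(s_i)$ count the variables of a tree by degree, with $s=\sum s_i$ and $\ell=\sum is_i$. By Cayley's formula with prescribed degrees, the number of trees on given variables is
$$t(\mathbf s)=\frac{(\ell-s)!}{(\ell-2s+2)!}\prod_i i^{s_i}.$$
The tree $\mathcal T$ has composition $\mathbf s$ with probability
$$\frac{s\,t(\mathbf s)}{N'}\Big(\frac q{L'}\Big)^{s-1}(1-q)^{\ell-2s+2}\prod_i\frac{(N_i')^{s_i}}{s_i!}. \tag{14}$$
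Given $\mathbf s$, it is a uniform tree with a uniform root. Averaging over the root gives $\mathbb E[s_i/s]=N_i'/N'$ and $\mathbb E[2(s-1)/s]=qL'/N'$. Thus $\mathbb E[1/s]=k_0/N'$.

Let $T_1,T_2,\dots$ be independent trees whose law is that of $\mathcal T$ reweighted by $N'/(k_0s)$. Their compositions $\mathbf X_a$ have mean $\mathbf N'/k_0$. By (14), the number of forests with $k$ trees is $Z_k\Pr(\mathbf X_1+\dots+\mathbf X_k=\mathbf N)$, where
$$Z_k=\frac{k_0^k}{k!}\Big(\frac{L'}q\Big)^{N-k}(1-q)^{-(L-2N+2k)}\prod_i\frac{N_i!}{(N_i')^{N_i}} .$$

For $k=k_0$, the law of large numbers shows that the first $k_0-1$ compositions sum to $\mathbf N'+o(n)$ w.h.p. The last tree must then have $s_i=hiN_i'+o(n)$. Up to a polynomial factor, (14) is the product of a multinomial probability with parameters $iN_i'/L'$ and the probability that a Binomial$(\ell-s,q)$ variable equals $s$. For this composition, both are $e^{-o(n)}$. Therefore
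$$\Phi_\infty=e^{o(n)}Z_{k_0}/\Omega. \tag{15}$$
When all degrees equal $l$, we have $q=1/(l-1)$ and $k_0/N'=1-\mu_c$. Stirling's formula turns (15) into $e^{-NJ(\mu)+o(n)}$, and (13) gives (c).

*3) Pair graphs with cycles.* Fix a small $\gamma_1>0$. Apply (S1) to the number of variables in clusters larger than a large constant. Near a critical profile, this shows that a cluster larger than $\gamma_1n$ has probability at most $e^{-c_1n}$. By (b), this is at most $\Phi_\infty$ once $\mathcal U$ is small. So we discard such pair graphs.

Explore a rooted tree breadth first. Let $k_t$ and $f_t$ count the children and the free sockets of its $t$-th variable, and put $f=\sum f_t$. The queue length after step $t$ is $H_t=1+\sum_{u\le t}(k_u-1)$.

A connected graph with this search tree can have extra edges only between variables $t$ and $u$ with $t\le u\le t+H_t$. So these edges are chosen among at most
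$$A=\sum_{t=1}^sf_t\sum_{u=t}^{t+H_t}f_u$$
pairs of sockets. A pair graph with $k$ clusters has $k-k_0$ extra edges in total. Also,
$$Z_k\le Z_{k_0}z^{k-k_0},\qquad z=\frac q{L'(1-q)^2}.$$

Apply (2) to the clusters with $s>n^{3/4}$, of which there are at most $n^{1/4}$. With (15), this gives
$$Q\le e^{o(n)}\Phi_\infty\Big(1+\sum_{k=k_0}^N\mathbb E\Big[\prod_{a\le k}\phi(T_a);\ \sum_{a\le k}\mathbf X_a=\mathbf N\Big]\Big). \tag{16}$$
Here $\phi=(1+z)^A$ for $s\le n^{3/4}$, and $\phi=0$ for $s>\gamma_1n$. In between,
$$\phi=\sum_{j\le f/2}\binom Ajz^j\exp\big(-m_3(f-2j)^3/F^3\big).$$

Since $A\le Cs^2$, the small trees contribute a factor of at most $e^{Cn^{3/4}}$ in total. There are $e^{o(n)}$ choices for the indices and sizes of the large trees. It therefore suffices to show that
$$\mathbb E[\phi(\mathcal T);\,|\mathcal T|=s]\le n^C\qquad\text{for }n^{3/4}<s\le\gamma_1n. \tag{17}$$

*4) Large clusters.* Fix a small $\delta>0$, and take $\gamma_1$ much smaller than $\delta^2$. Since $(f-2j)^3\ge f^3-6jf^2$,
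$$\phi\le\exp\big((1+\delta)zA-m_3f^3/F^3\big).$$
Apart from the root, the pairs $(k_t,f_t)$ come from an i.i.d. sequence. We have $\mathbb Ek_t=1$ and $\mathbb Ef_t=\bar f=(1-q)/q$, and the variance of $k_t$ is close to $\sigma^2$. Define
$$R=\max_I\Big(\Big|\sum_{t\in I}(f_t-\bar f)\Big|-\delta\bar f|I|\Big)_+,$$
where $I$ runs over the intervals in $[1,s]$. Hoeffding's inequality gives $\Pr(R>t)\le Cs^2e^{-c\delta t}$.

On the event $|\mathcal T|=s$, the sequence $H_t$ is a sum of at most $s$ indicators of intervals. Applying the definition of $R$ to the inner and then to the outer sum in $A$ gives
$$A\le(1+\delta)^2\bar f^2\sum_tH_t+Cs(R+1).$$
Similarly, $f^3\ge(1-\delta)^3\bar f^3s^3-Cs^2R$. Since $\sum_{t\le s}(k_t-1)=-1$ on this event,
$$\sum_tH_t=U+O(s),\qquad U=\sum_{t\le s}\Big(\frac s2-t\Big)(k_t-1).$$
With $\vartheta=(1+\delta)^3z\bar f^2$, we obtain
$$\phi\le C\exp\big(\vartheta U+C\gamma_1R-(1-\delta)^3m_3\bar f^3s^3/F^3\big).$$

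Now drop the event $|\mathcal T|=s$ and apply Hölder's inequality with exponents $1+\delta$ and $1+1/\delta$. By the choice of $\gamma_1$, the factor involving $R$ is polynomial in $n$. The coefficients of $\vartheta U$ are $O(\gamma_1)$, and $\sum(s/2-t)^2\sim s^3/12$. So the other factor is at most $C\exp\big((1+O(\delta))\vartheta^2\sigma^2s^3/24\big)$.

At a critical profile, $z\bar f^2=\bar f/F=1/(2m_2)$. Thus, for small $\mathcal U$, the left side of (17) is at most
$$n^C\exp\Big(\frac{s^3}{4m_2^2}\Big[\frac{\sigma^2}{24}-\frac{m_3}{2m_2}+O(\delta)\Big]\Big).$$
By (5), the bracket is at most $-\sigma^2/8+O(\delta)<0$. This proves (17) and the lemma. ∎

## Appendix B. Probability of a Profile. Proof of Lemma 4

*1) Upper bound.* Let $\Pi$ be the probability that the live checks recover all erased variables outside the core. It depends only on $n-N$, $m_0$ and $\epsilon$. We have
$$P(\tau)=\binom nN\epsilon^N\binom m{m_0,m_2,\dots,m_r}\prod_j\binom rj^{m_j}\binom{ln}{lN}^{-1}\Pi .$$
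By Stirling's formula, $P(\tau)=We^{-n\mathcal I(p)+O(\ln n)}$, where
$$W=\Pi\,\Big(\frac{(1-xy)^{l-1}}{(1-x)^l}\Big)^{n-N}(1+rv)^{-m_0}.$$

We bound $W$ by finding the same $\Pi$ in an auxiliary ensemble. It has $n'=(n-N)/(1-xy)$ variables. A fraction $\pi(y)$ of its $ln'$ slots form checks of degree $r$, and the other slots impose no constraint.

Consider the event that its core has $xyn'$ variables, has check profile $\hat p(x)$, and occupies a fraction $x$ of the unconstrained slots. These numbers are consistent by the definition of $\pi(y)$. There are $n-N$ variables outside this core, and (8) shows that there are $m_0$ live checks. We keep these two numbers exact, round the core size up and the other check counts down, and let the unconstrained slots absorb the difference.

The same count as above, with $\epsilon(xy)^{l-1}=x^l$, shows that this event has probability $We^{O(\ln n)}$. Hence $W\le n^C$.

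*2) Labelings.* Give each edge a variable-to-check message $a$ and a check-to-variable message $b$, where $1$ means erased. Let $e$ be the erasure indicator of a variable. A *labeling* is a fixed point of the BP updates
$$a_i=e\prod_{j\ne i}b_j\ \text{ at variables},\qquad 1-b_i=\prod_{j\ne i}(1-a_j)\ \text{ at checks}.$$
The edges labeled $(1,1)$ are those of an erased stopping set.

We prescribe the following *type*, that is, the empirical law of the node inputs.

- At a variable, $(e,b_1,\dots,b_l)$ is all ones with probability $\nu$. Otherwise it consists of independent Bernoulli variables with means $(\epsilon,y,\dots,y)$, conditioned on not being all ones.
- At a check, with probability $p_j$ for $j\ge2$, a uniform set of $j$ inputs equals one. With probability $p_0$, the inputs are independent Bernoulli$(x)$ variables conditioned on having sum at most one.

By (8), both sides induce the same edge law $\omega$. It gives mass $\nu$ to $(1,1)$, and elsewhere it is proportional to Bernoulli$(x)\,\otimes\,$Bernoulli$(y)$. The type has full support, and the consistency equations have an integer solution, given by the all-zero labeling. So the counts can be rounded with errors $O(1)$.

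By Stirling's formula, the expected number of labelings of this type is
$$\exp\Big(-n\Big[D(\nu\|xy)+\frac lrD(p\|\hat p(x))-lD(\nu\|xy)\Big]+o(n)\Big)=e^{-n\mathcal I(p)+o(n)}. \tag{18}$$
The three terms come from the variables, the checks and the matching.

*3) Lower bound.* Choose the graph, the erasures and the labeling in proportion to their contribution to (18). In this *planted model*, sockets and slots with equal labels are matched uniformly. Locally, it is a multitype branching process.

Run BP from all-erased messages. Messages labeled $1$ stay erased. Let $(X_t-x)/(1-x)$ be the limiting probability that a message labeled $a=0$ is still erased in round $t$. Define $(Y_t-y)/(1-y)$ in the same way for $b=0$. The type gives
$$X_t=\epsilon Y_t^{l-1},\qquad 1-Y_{t+1}=\pi(y)(1-X_t)^{r-1},\qquad Y_0=1.$$
So $Y_t$ decreases to the largest $Y$ with $\pi(Y)=\pi(y)$.

We have $(\ln\pi)'=(\tilde\beta-1)/(1-y)$, and $d\ln\tilde\beta/d\ln y=-l\psi<0$ at the critical point. At $\epsilon^*$, the function $\pi$ reaches $1$ on $(0,1]$ only at $y^*$. Near the critical point, the assumption $\tilde\beta\le1$ therefore gives $\pi(Y)<\pi(y)$ for all $Y>y$. Hence $Y_t\to y$.

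For any $\eta>0$ and large $t$, the planted labeling thus differs w.h.p. from the round-$t$ messages in at most $\eta n$ places. A given graph and erasure pattern have at most $\sum_{k\le\eta n}\binom{2M}k$ such labelings. If one exists, the core lies between its stopping set and the set undecoded in round $t$. The profile of the core is then within $O(\eta)$ of $p$. Dividing (18) by this multiplicity and letting $\eta\to0$ completes the proof. ∎

## Appendix C. Individual Codes. Proof of Lemma 5

Take the type of Appendix B at the minimizer of $\mathcal I$. As $\Delta\to0$, it tends to the *critical type*, in which the inputs at each node are independent.

*1) Spreading erasures.* For a labeling $\sigma$, let $\sigma^k$ be the result of $k$ parallel updates with every bit treated as erased. It increases with $k$. In the planted branching process, let $\eta_k$ be the largest probability, given the label of an edge, that its check message in $\sigma^k$ is $0$. The update rules give
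$$\eta_{k+2}\le((l-1)\eta_k)^{r-1}.$$

At the critical type, these updates follow density evolution with erasure probability one, started at $(x^*,y^*)$. That recursion has no fixed point in $[x^*,1)$, so $\eta_k\to0$. By continuity and the last inequality, $\eta_k$ decays doubly exponentially whenever $\Delta$ is small.

Fix a large $k$. Let $Z(G)$ be the probability, over the erasures, that there is a labeling of our type for which $\sigma^k$ has at most $e^{-k^2}n$ zeros. This property holds w.h.p. in the planted model, so Appendix B gives $\mathbb EZ\ge e^{-nE_{\rm BP}-o(n)}$.

*2) Second moment.* Take two independent erasure patterns on the same graph, each with a labeling of our type. Fix $\eta>0$. For large $t$ and small $\Delta$, (S1) shows that the joint edge law of their round-$t$ messages is within $\eta$ of $\omega\otimes\omega$. The exceptional probability is $e^{-cn}$, with $c$ independent of $\Delta$. For small $\Delta$, this is below $e^{-2nE_{\rm BP}}$.

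The round-$t$ messages dominate the labelings and have nearly the same densities. So, outside the exceptional event, the joint edge law of the labelings is $(1+d)\,\omega\otimes\omega$ with $\|d\|=O(\eta)$. Here $d\in\mathcal H\otimes\mathcal H$, where $\mathcal H$ is the space of mean-zero functions in $L^2(\omega)$.

The expected number of pairs of a given joint type is
$$\exp\Big(-2nE_{\rm BP}-nl\Big[\frac{I_v}l+\frac{I_c}r-I_e\Big]+o(n)\Big), \tag{19}$$
where $I_v,I_c,I_e$ are the mutual informations between the two copies at a variable, a check and an edge. We show that the bracket is nonnegative.

Let $\mathsf A$ and $\mathsf B$ be the conditional expectation operators on $\mathcal H$ between two distinct edges of a variable and of a check, respectively. They are self-adjoint contractions. At a variable, the variance of $\sum_if(\sigma_i)$ is $l\langle f,(1+(l-1)\mathsf A)f\rangle$. It is positive for $f\ne0$, because the label counts of the allowed node configurations span $\mathbb R^4$. So the spectrum of $\mathsf A$ lies in $(-1/(l-1),1]$, and likewise that of $\mathsf B$ lies in $(-1/(r-1),1]$.

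Put $\mathcal A=(l-1)\mathsf A\otimes\mathsf A$ and $\mathcal B=(r-1)\mathsf B\otimes\mathsf B$. Then $1+\mathcal A$ and $1+\mathcal B$ are positive definite. Apply the variational formula for the divergence with the test function $\sum_if(\sigma_i,\sigma_i')$, where $f=(1+\mathcal A)^{-1}d$. This gives
$$I_v/l\ge\tfrac12\langle d,(1+\mathcal A)^{-1}d\rangle-O(\|d\|^3).$$
The same argument applies to $I_c$, and $I_e=\frac12\|d\|^2+O(\|d\|^3)$. So the bracket in (19) is at least $\frac12\langle d,\mathcal M_1d\rangle-O(\|d\|^3)$, where
$$\mathcal M_t=(1+t\mathcal A)^{-1}+(1+t\mathcal B)^{-1}-1=(1+t\mathcal A)^{-1}(1-t^2\mathcal A\mathcal B)(1+t\mathcal B)^{-1}.$$

At the critical type, put $\bar a=a-x$, $\bar b=b-y$, $s_1=(1-y)/(1-x)$ and $s_2=x/y$. The update rules give
$$\mathsf A\bar b=s_1\bar a,\qquad \mathsf A(\bar a\bar b)\in s_1\bar a\bar b+\mathrm{span}(\bar a),\qquad \mathsf A\bar a\in s_2\bar b+\mathrm{span}(\bar a,\bar a\bar b),$$
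$$\mathsf B\bar a=s_2\bar b,\qquad \mathsf B(\bar a\bar b)\in s_2\bar a\bar b+\mathrm{span}(\bar b),\qquad \mathsf B\bar b\in s_1\bar a+\mathrm{span}(\bar b,\bar a\bar b).$$
Thus $\mathsf B\mathsf A$ is triangular in the basis $(\bar b,\bar a\bar b,\bar a)$. Its diagonal entries are $s_1s_2=1/((l-1)(r-1))$, and all eigenvalues of $\mathcal A\mathcal B$ have this same value.

Hence the symmetric operator $\mathcal M_t$ is nonsingular for $t\in[0,1]$. Since $\mathcal M_0=1$, the operator $\mathcal M_1$ is positive definite. It stays so for small $\Delta$. Taking $\eta$ small enough, we conclude that $\mathbb EZ^2\le e^{-2nE_{\rm BP}+o(n)}$.

By the Paley–Zygmund inequality, the graphs $G'$ with $Z(G')\ge\frac12\mathbb EZ$ have probability $e^{-o(n)}$. Apply (S1) to the distance from this set. W.h.p., $G$ differs from such a $G'$ in $o(n)$ edges.

*3) Transfer from $G'$ to $G$.* Take an erasure pattern counted by $Z(G')$, with its labeling $\sigma$. Let $\mathcal D$ be the set of edges of $G$ that are absent from $G'$ or carry a zero in $\sigma^k$. Then $|\mathcal D|\le(e^{-k^2}+o(1))n$.

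Measure distances between edges in the line graph of $G$. Erase, in addition, every variable with an edge within distance $k$ of $\mathcal D$. Set both messages to $1$ on $\mathcal D$. On an edge at distance $j\ge1$ from $\mathcal D$, use the messages of $\sigma^{(k+1-j)_+}$.

Every message is now at most the BP update of its inputs in $G$:

- On $\mathcal D$, all inputs equal $1$.
- On an edge that uses $\sigma^i$ with $i\ge1$, the variable is erased and the inputs dominate $\sigma^{i-1}$.
- On the remaining edges, the inputs dominate the fixed point $\sigma$.

By monotonicity, BP on $G$ never falls below these messages. It therefore fails to recover the variables of the stopping set of $\sigma$.

We have added at most $C^k(e^{-k^2}+o(1))n$ erasures. Summing over their positions gives $P_{\rm BP}(G)\ge e^{-o_k(1)n}Z(G')$. Taking $k$ large proves the lemma. ∎
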